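# Conditionally Symmetric Errors in Regression Discontinuity: A Critical Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhan (2022) exploit symmetric errors to improve on local linear regression in regression discontinuity (RD) designs, and they propose an extension to covariates. We determine how far any such extension can go when the errors are symmetric given the running variable and $d$ continuous covariates. The mean given the running variable has $\beta$ derivatives, while the conditional center and error density have Hölder smoothness $s<\beta$. Efficiency is measured by the local minimax length of an equal-tailed interval, around an additive model with uniform, independent covariates. The gain is all or nothing on the two sides of an explicit dimension $d^*$. If $d<d^*$, the Fisher information bound is attainable. If $d>d^*$, no estimator improves on the best covariate-adjusted linear smoother, for any symmetric error density with finite variance. For $\beta=3$ and $s=1$, the full gain survives three covariates and none survives four. With Laplace errors, the same holds in a location–scale model whose error law is known.

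## 1 Introduction

A sharp regression discontinuity (RD) design identifies a treatment effect as the jump of a conditional mean at a cutoff. Few observations lie near the cutoff, so precision is a constant concern. A common remedy is to adjust for covariates. Calonico et al. (2019) and Noack et al. (2021) show that local linear regression (LLR) can be adjusted without a correct model for the covariate effects.

Another remedy is to give up least squares. Huang and Zhan (2022) apply the local composite quantile regression (LCQR) of Kai et al. (2010) to RD and report sizable gains under symmetric, non-normal errors. The natural target for such methods is to replace the error variance by the inverse Fisher information; see Bickel (1982), Newey (1988), and Linton and Xiao (2007). Young et al. (2026) reach this target without symmetry, given a smooth conditional distribution and a smooth, consistent score estimator.

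Section 4.3 of Huang and Zhan (2022) proposes combining the two remedies and leaves the theory open. Once covariates enter, it is natural to assume symmetry of the error that remains after their effect is removed. We ask whether this assumption still improves efficiency when that effect is unknown. Ma et al. (2026) show that naive regression adjustment can be inconsistent in quantile RD. Our question concerns all estimators of the mean effect.

We obtain three results, all local to an additive model with uniform covariates independent of the running variable. First, above a critical number of covariates, conditional symmetry has no first-order value: a covariate-adjusted linear smoother is optimal, including the constant. Second, below that number, the full Fisher information gain is attainable. Third, the same threshold appears in a location–scale model with a known error density, for each non-normal density studied by Huang and Zhan. The critical dimension itself is not covered.

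Several ingredients are borrowed. Ritov and Bickel (1990) showed that information bounds can be unattainable. Perturbing two nuisance functions with common random signs follows Robins et al. (2009). Kennedy et al. (2024) localize this device, and one branch of our threshold comes from the same balance as their elbow. In those papers roughness slows the rate of convergence. Here the rate is unaffected, and roughness instead cancels an infinite-dimensional restriction on the errors. To our knowledge, this exact loss and its threshold are new. The length criterion follows Donoho (1994) and Armstrong and Kolesár (2018).

Section 2 describes the model. Section 3 gives the two efficiency bounds, Section 4 treats the location–scale model, and Section 5 concludes. All proofs are in the Supplement.

## 2 Regression discontinuity with covariates

### 2.1 Setup and notation

We observe i.i.d. copies of $(Y,X,Z)$, with $X\in[-1,1]$, $Z\in[0,1]^d$ and $d\ge1$. The density $f_X$ of $X$ is fixed, continuous and positive on $[-1,1]$. Write $U=(X,Z)$ and $m(x)=E(Y\mid X=x)$. Treatment is received when $X\ge0$, and the parameter is
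$$\tau=m(0+)-m(0-).$$

Fix an integer $\beta\ge2$ and constants $0<s<\beta$, $M>0$ and $L\ge2$. The Hölder norm $\|\cdot\|_{C^s}$ involves derivatives of order below $s$, so $s=1$ means bounded and Lipschitz. The first three assumptions apply separately on each side of the cutoff.

**Assumption 1.** $m^{(\beta-1)}$ is Lipschitz with constant $M$.

**Assumption 2.** $Y=\mu(U)+\epsilon$. Given $U=u$, the error has a symmetric density $f_u$ with variance at most $L$.

**Assumption 3.** $\|\mu\|_{C^s}\le L$. For every measurable $|\phi|\le1$, the map $u\mapsto\int\phi f_u$ has $C^s$ norm at most $L$.

**Assumption 4.** The density $p(z\mid x)$ of $Z$ given $X$ is at least $1/L$, and $\|p(z\mid\cdot)\|_{C^\beta[-1,1]}\le L$ for every $z$.

Huang and Zhan assume three derivatives for the mean and one for the scale function, which corresponds to $(\beta,s)=(3,1)$. Their efficiency comparison uses two derivatives of the mean, which corresponds to $(2,1)$. Symmetry given $(X,Z)$ neither implies nor follows from their symmetry given $X$ alone.

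Our bounds are local to the reference model
$$Y=\mu_0(U)+\epsilon,\qquad \mu_0(x,z)=\tau_0 1\{x\ge0\}+g(z). \tag{1}$$
Here $X$, $Z$ and $\epsilon$ are independent, $Z$ is uniform, and $|\tau_0|+\|g\|_{C^s}<L$. The error has any symmetric density $f$ with variance $\sigma^2<L$ and Fisher information $I\le\infty$. The function $g$ may be linear or zero.

Let $\mathcal P(\eta)$ contain the laws that satisfy Assumptions 1–4 and, for all $u=(x,z)$,
$$|\mu(u)-\mu_0(u)|\le\eta,\qquad \int(1+y^2)|f_u-f|\,dy\le\eta,\qquad \|p(z\mid\cdot)-1\|_{C^\beta}\le\eta .$$

### 2.2 Efficiency on the boundary

Fix $\alpha\in(0,1)$, and put $c_\alpha=\Phi^{-1}(1-\alpha/2)$ and $h=n^{-1/(2\beta+1)}$. Let $\ell_n(\mathcal P)$ be the infimum of the numbers $\ell$ for which some estimator satisfies
$$P(\hat\tau-\tau>\ell)\le\alpha/2\quad\text{and}\quad P(\hat\tau-\tau<-\ell)\le\alpha/2\qquad\text{for all }P\in\mathcal P.$$
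This is the smallest half-length of an equal-tailed, fixed-length confidence interval. Define
$$\underline\ell=\lim_{\eta\downarrow0}\liminf_{n\to\infty}h^{-\beta}\ell_n(\mathcal P(\eta)),$$
and define $\bar\ell$ in the same way with $\limsup$.

A *kernel* is a smooth, compactly supported $k$ on $[0,\infty)$ with $\int t^jk=1\{j=0\}$ for $0\le j<\beta$. Put $\bar k(t)=\int_t^\infty k(t')(t'-t)^{\beta-1}dt'/(\beta-1)!$. At noise variance $v$, the best linear smoother has normalized half-length
$$\chi(v)=\inf_k\Big\{2M\|\bar k\|_1+c_\alpha\sqrt{2v/f_X(0)}\,\|k\|_2\Big\}=\chi(1)\,v^{\beta/(2\beta+1)}. \tag{2}$$
The two terms are the worst-case bias and $c_\alpha$ standard deviations. The last equality follows by rescaling $k$.

The largest possible asymptotic relative efficiency is
$$\mathrm{ARE}^*=\{\chi(\sigma^2)/\underline\ell\}^2.$$
This is on the same scale as the ratio of mean squared errors used by Huang and Zhan. Indeed, suppose an estimator with bandwidth $a$ is asymptotically normal with worst-case bias $Ba^\beta$ and variance $V/(na)$. Its optimized mean squared error and its optimized squared half-length are both constant multiples of $(B^2V^{2\beta})^{1/(2\beta+1)}$.

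## 3 Efficiency bounds on the boundary

The critical dimension is
$$d^*=\frac{s(2\beta+1)}{\min(\beta/2,\ \beta-s)}-1. \tag{3}$$
It equals $11/3$ for $(\beta,s)=(3,1)$, $4$ for $(2,1)$, and $13$ for $(3,2)$. It diverges as $s\uparrow\beta$.

### 3.1 The case of many covariates

**Theorem 1.** *Let $d>d^*$. For every reference model (1),*
$$\underline\ell=\bar\ell=\chi(\sigma^2),\qquad\text{so that }\mathrm{ARE}^*=1.$$

To see the mechanism, take an even function $a$ with $\int af=0$. Shift half the units up by $\delta$ and give them error density $f(1+ta)$. Shift the others down by $\delta$ and give them $f(1-ta)$. Each unit has a symmetric error, and the overall mean is unchanged. The pooled density, however, acquires the odd term $-\delta t(af)'$. Such terms approximate every odd perturbation that preserves the mean.

The two groups can be hidden in cubes of side $b\approx n^{-1/(d+1)}$, small enough that observations rarely share a cube. Smoothness allows $\delta\approx b^s$. Since $t$ must also vary within the bandwidth, it allows $t\approx\min(b,h)^s$. The product exceeds the estimation error $h^\beta$ precisely when $d>d^*$.

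**Remark 1.** The lower bound holds even if the law of $(X,Z)$ is known. The least favorable regression functions converge to $\mu_0$ in $C^s$, so reducing the Hölder radius around the reference model to any fixed positive value does not help.

### 3.2 The case of few covariates

Let $\omega_1,\omega_2,\dots$ enumerate the positive rationals, and put $\omega_0=1/(2L)$. With $\varphi_j(u)=\int\cos(\omega_jy)f_u(y)dy$, symmetry gives
$$\theta_j(u):=E(e^{\mathrm i\omega_jY}\mid U=u)=\varphi_j(u)e^{\mathrm i\omega_j\mu(u)}.$$
The variables
$$\Lambda_j=\sin(\omega_j\epsilon)-\omega_j\varphi_j(U)\epsilon,\qquad j=1,\dots,q,$$
have conditional mean zero. We estimate them and use them as control variates.

**Step 1.** Set aside $\lfloor n/\log n\rfloor$ auxiliary observations. Divide each side of the cutoff into cubes of side $b\asymp n^{-\gamma}$, with $\gamma$ slightly below $1/(d+1)$. Put $r=\lfloor(nb^{d+1})^{2/3}\rfloor$.

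**Step 2.** In each cube, regress $e^{\mathrm i\omega_jY}$ on the polynomials in $U$ of degree below $s$, using its first $N$ auxiliary observations. From the fits $\hat\theta_{j,N}$, $0\le j\le q$, form
$$\hat\mu_N=\arg(\hat\theta_{0,N})/\omega_0,\qquad \hat\varphi_{j,N}=\operatorname{Re}(\hat\theta_{j,N}e^{-\mathrm i\omega_j\hat\mu_N}).$$

**Step 3.** For a large fixed $J$, choose $\kappa_1,\dots,\kappa_J$ with $\sum_l\kappa_l l^{-a}=1\{a=0\}$ for $a=0,\dots,J-1$. For each observation in the main sample, set
$$\hat\Lambda_{ij}=\sum_{l=1}^J\kappa_l\Big[\sin\{\omega_j(Y_i-\hat\mu_{lr}(U_i))\}-\omega_j\hat\varphi_{j,lr}(U_i)\{Y_i-\hat\mu_{lr}(U_i)\}\Big].$$

**Step 4.** Let $\hat c$ be the least squares coefficient of $Y_i-\hat\mu_r(U_i)$ on $\hat\Lambda_i=(\hat\Lambda_{ij})_{j=1}^q$ over $|X_i|\le h$. With $\hat g(z)=\hat\mu_r(0+,z)$ and $k_A(t)=k(t/A)/A$, define
$$\hat\tau=\sum_iw_i(k)\{Y_i-\hat g(Z_i)\}-\sum_iw_i(k-k_A)\,\hat c^{T}\hat\Lambda_i. \tag{4}$$

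Here $w_i(k)$ are the signed RD weights of $k$ at bandwidth $h$. Section S.1 specifies these weights and the remaining conventions.

**Theorem 2.** *Let $d<d^*$. For every reference model (1),*
$$\underline\ell=\bar\ell=\chi(1/I),\qquad\text{so that }\mathrm{ARE}^*=(\sigma^2I)^{2\beta/(2\beta+1)}.$$
*For suitable fixed $k$, $A$ and $q$, the estimator (4) comes arbitrarily close to this bound.*

**Remark 2.** Apart from its tuning constants, (4) uses no knowledge of $f$, $g$ or $p$. It combines odd moment restrictions (Newey, 1988), undersmoothed fits on a separate sample (Newey and Robins, 2018), and the generalized jackknife (Schucany et al., 1971). Subtracting the wider kernel $k_A$ is the outrigger idea of Young et al. (2026). We need it to reach the threshold when $s>\beta/2$.

## 4 Extension to a known error distribution

Theorem 1 lets the shape of the error density vary with $U$. A more literal extension of the model of Huang and Zhan is
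$$Y=\mu(U)+\varsigma(U)\epsilon_0,\qquad \|\log\varsigma\|_{C^s}\le L, \tag{5}$$
where $\epsilon_0$ is independent of $U$ and has the known density $f$. Define
$$I_2=\min_{c\in\mathbb R}\int\frac{\{-f'+c\,(yf)''\}^2}{f}\,dy.$$

**Theorem 3.** *Restrict $\mathcal P(\eta)$ to laws of the form (5). Let $f$ be Laplace, $t_3$, or a finite mixture of centered normal densities.*

*(a) If $d<d^*$, then $\underline\ell=\bar\ell=\chi(1/I)$.*

*(b) If $d>d^*$, then $\underline\ell\ge\chi(1/I_2)$, and $I_2<I$ unless $f$ is normal.*

*(c) For $t_3$ errors, $\sigma^2I_2=3/2$. For Laplace errors, $\sigma^2I_2=1$, so $\underline\ell=\bar\ell=\chi(\sigma^2)$ when $d>d^*$.*

Theorem 3 covers all five distributions in Table 1 of Huang and Zhan (2022). Our Table 1 lists those with closed-form bounds.

**Table 1.** Largest possible efficiency relative to the best linear smoother, for $\beta=2$ and $s=1$

| Errors | LCQR, no covariates | $d\le3$ | $d\ge5$, model (5) | $d\ge5$, unknown shape |
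|---|---|---|---|---|
| Normal | 0.957 | 1 | 1 | 1 |
| Laplace | 1.292 | 1.741 | 1 | 1 |
| $t_3$ | 1.614 | 1.741 | at most 1.384 | 1 |

*Notes:* The LCQR column is the efficiency relative to LLR reported by Huang and Zhan for $q=9$. The other columns give $\mathrm{ARE}^*$.

## 5 Conclusions

Near the model (1), covariate adjustment and the gain from conditionally symmetric errors can be fully combined when $d<d^*$. When $d>d^*$, the second gain is lost to every estimator.

The results leave open the case $d=d^*$, and the exact constant in Theorem 3(b) for $t_3$ and non-normal mixture errors. The loss is proved in models where the error scale or shape may depend on the covariates. It does not apply if the errors are also known to be symmetric given $X$ alone. The estimator (4) establishes asymptotic attainability, and we have not studied its finite-sample performance.

# Supplementary Material

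## S.1 Notation

Put $D=d+1$ and $\gamma^*=1/(d^*+1)$, and note that $h^{2\beta}=1/(nh)$. Constants $C$ do not depend on $n$ or on the law within the class.

Throughout, $1/b$ is an integer, $b\asymp n^{-\gamma}$ and $\gamma\ne1/(2\beta+1)$. By (3),
$$\frac{b^s\min(b,h)^s}{h^\beta}\ \text{ tends polynomially to }\ \begin{cases}\infty,&\gamma<\gamma^*,\\0,&\gamma>\gamma^*.\end{cases} \tag{A.1}$$

**Weights.** Let $k$ be smooth and supported in $[0,T]$, and put $x_i=|X_i|/h$. For main-sample observations on the right of the cutoff, set
$$w_i(k)=\frac{\{k(x_i)+\pi(x_i)\}1\{x_i\le T\}}{nh\hat f_X}.$$
Here $\hat f_X$ is the histogram estimate of $f_X(0)$ on $[-h,h]$. The polynomial $\pi$, of degree below $\beta$, enforces $\sum_{X_i\ge0}w_ix_i^j=\int t^jk$ for $j<\beta$. On the left, use the same construction and reverse the sign. By the law of large numbers, the coefficients of $\pi$ are $o_p(1)$. Hence
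$$\max_i|w_i|=O_p(h^{2\beta}),\qquad\sum_i|w_i|=O_p(1),\qquad\sum_iw_i^2=O_p(h^{2\beta}). \tag{A.2}$$

**Tuning.** In Step 1, take $\gamma<1/D$ close enough to $1/D$ that $b^{2s}=O(1/r)$. If $d<d^*$, also require $\gamma>\gamma^*$. Choose $J$ so that $r^{-J}=O(1/n)$.

By Chernoff's bound, with probability tending to one every cube has at least $Jr$ auxiliary observations and at most $Cnb^D$ main observations. We work on this event, and set $\hat\tau=0$ whenever (4) is undefined.

**Fits.** Rescale a cube to the unit cube, and let $\mathbf p(u)$ be the vector of monomials of degree below $s$. The fits in Step 2 are functions of the sample mean $\hat W_N$ of the bounded array
$$W=\big(\mathbf p(U)\mathbf p(U)^T,\ (\mathbf p(U)e^{\mathrm i\omega_jY})_{0\le j\le q}\big).$$
Let $\bar W$ be its expectation within the cube.

By Assumption 4, the population Gram matrix has eigenvalues above some $2c_0>0$. Also $\operatorname{Re}\theta_0\ge\frac78\cos\frac12>\frac34$. We use the formulas of Step 2 where the Gram eigenvalues exceed $c_0$ and $\operatorname{Re}\hat\theta_0\ge1/2$, and cut them off smoothly elsewhere. The fitted $\hat\mu$ and $\hat\varphi_j$ are then bounded functions of $\hat W_N$ with bounded derivatives of every order.

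**Regular families.** Let $\{f^t:|t|\le t_0\}$ be positive symmetric densities, and write $l(t,y)=\log f^t(y)$ and $a=\partial_tl$. Call the family *regular* if:

- $t\mapsto f^t$ is smooth as a map into $L^1((1+y^2)dy)$;
- $l$ and $a$ are locally Lipschitz, and continuously differentiable off $y=0$;
- $|\partial_yl|+|a|+|\partial_ya|+|\partial_ta|\le e(y)$, where $e(y)=C(1+|y|)^\nu$ for some $\nu\ge0$ and $\sup_t\int e^5f^t<\infty$.

For such a family, put $\psi=-\partial_yl$ and $\zeta=a\psi-\partial_ya=-(af^0)'/f^0$, both evaluated at $t=0$.

## S.2 Lemmas and proofs for Theorems 1–3

The first lemma is a version of the duality in Donoho (1994).

**Lemma 1.** *For $v>0$ and $0<\varepsilon<1$, there is a compactly supported $G$ on $[0,\infty)$ such that $G^{(\beta-1)}$ is $M$-Lipschitz,*
$$2f_X(0)\int G^2<c_\alpha^2v,\qquad 2G(0)=(1-\varepsilon)\chi(v)>0.$$

*Proof.* Taylor's formula gives, for every kernel $k$ and every $G$ with bounded weak derivative $G^{(\beta)}$,
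$$G(0)=\int kG-\int\bar k\,G^{(\beta)}. \tag{A.3}$$
Applying this to one fixed bump shows that $\chi(v)>0$.

Put $a_v=c_\alpha\sqrt{v/(2f_X(0))}$. The pairs $(\bar k,k)$ form an affine subspace of $L^1\times L^2$. Its distance from zero in the norm $M\|\cdot\|_1+a_v\|\cdot\|_2$ is $\chi(v)/2$. By the Hahn–Banach theorem, there are $H$ and $G$ with $\|H\|_\infty\le M$, $\|G\|_2\le a_v$, and
$$\int kG-\int\bar kH=\chi(v)/2\quad\text{for every kernel }k.$$

For $\phi\in C_c^\infty(0,\infty)$, adding $(\phi,(-1)^\beta\phi^{(\beta)})$ preserves the subspace. Thus $G^{(\beta)}=H$ weakly, and (A.3) gives $2G(0)=\chi(v)$.

Since $G\in L^2$ and $H$ is bounded, all lower derivatives of $G$ are bounded. Multiplying $G$ by a smooth cutoff at scale $R$ therefore leaves its $\beta$th derivative bounded by $M+O(1/R)$. Take $R$ large and multiply by $1-\varepsilon$. ∎

**Lemma 2.** *Let $\{f^t\}$ be regular, with $\int(1+y^2)|f^0-f|<\eta$ and $\int y^2f^0<L$. Let $\mathcal Q$ contain the laws in $\mathcal P(\eta)$ with $p\equiv1$, $f_u=f^{t(u)}$ and $\|t\|_{C^s}\le\eta$. Then*
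$$\liminf_n h^{-\beta}\ell_n(\mathcal Q)\ge\chi(1/\mathcal J)$$
*in each of the following cases:*

*(a) $\mathcal J=\int\psi^2f^0$, and $d$ is arbitrary;*

*(b) $\mathcal J=\int(\psi+\zeta)^2f^0>0$, and $d>d^*$.*

*Proof.* We prove (b) first.

*Construction.* Choose $\gamma\in(1/D,\gamma^*)$, so that $nb^D\to0$. Partition each side into cubes of side $b$, with the first layer centered at $x=0$ and cut there. Give the cubes independent uniform signs $\xi$, and write $\xi(u)$ for the sign of the cube containing $u$.

In rescaled coordinates on each cube, let $B(u)=B_1(x)B_2(z)$. Both factors are smooth, bounded by one in absolute value, and zero near the boundary of the uncut cube. We require that $B_1=1$ near the center and that $\int B_2=0$. We also require each of $B_1^2$ and $B_2^2$ to equal one outside a set of measure at most $\varepsilon'$.

Take $G$ from Lemma 1 with $v=1/\mathcal J$. Put $\Delta(x)=\operatorname{sgn}(x)h^\beta G(|x|/h)$ and $\delta=b^s/\log n$. For $\vartheta\in[-1,1]$, define
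$$\mu(u)=\mu_0(u)+\vartheta\Delta(x)+\xi(u)\delta B(u),\qquad t(u)=\vartheta\,\xi(u)B(u)\Delta(x)/\delta .$$
By (A.1) and $s<\beta$,
$$\|\mu-\mu_0\|_{C^s}\to0,\qquad \|t\|_{C^s}\le\frac{Ch^\beta}{\delta\min(b,h)^s}\to0,\qquad \sup|t|=o(\delta).$$
Because $\int B_2=0$, the function $m$ equals $\vartheta\Delta$ plus a constant on each side. For large $n$, all these laws therefore lie in $\mathcal Q$, and
$$\tau=\tau_0+2\vartheta G(0)h^\beta. \tag{A.4}$$

Now average over the signs and condition on the design, whose law does not depend on $\vartheta$. Different cubes are independent.

*The score of a cube.* Write $y_i=Y_i-\mu_0(U_i)$, $\Delta_i=\Delta(X_i)$ and $\mathsf B_i=B(U_i)$. Let $l_i(\xi)$, $a_i(\xi)$ and $\psi_i(\xi)$ be the values of $l$, $a$ and $-\partial_yl$ at
$$\big(\vartheta\xi\mathsf B_i\Delta_i/\delta,\ y_i-\vartheta\Delta_i-\xi\delta\mathsf B_i\big).$$
Decompose $a_i(\xi)=\bar a_i+\xi\tilde a_i$, and similarly $l_i(\xi)=\bar l_i+\xi\tilde l_i$. The posterior mean of $\xi$ is $\tanh(\sum_j\tilde l_j)$. The score for $\vartheta$ is the posterior mean of the score given $\xi$, namely
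$$S(\vartheta)=\sum_i\Delta_i\Big[E_\vartheta\{\psi_i(\xi)\mid y\}+\frac{\mathsf B_i}{\delta}\Big\{\bar a_i\tanh\Big(\sum_j\tilde l_j\Big)+\tilde a_i\Big\}\Big], \tag{A.5}$$
with sums over the cube. Regularity and $\sup|t|=o(\delta)$ give $|\tilde l_i|+|\tilde a_i|\le C\delta e(y_i)$. Hence
$$|S(\vartheta)|\le C\sum_{i,j}|\Delta_i|\,e(y_i)e(y_j). \tag{A.6}$$

*Cubes with several observations.* Consider a cube with $N\ge2$ observations. The squared Hellinger distance between its laws at $\vartheta=1$ and $\vartheta=-1$ is at most
$$\sup_\vartheta E_\vartheta S(\vartheta)^2\le CN^3\sum_i\Delta_i^2.$$
Given $U_i$, the number of other observations in its cube is binomial with mean $O(nb^D)$. The sum of these bounds over all such cubes therefore has expectation at most $C\,nE\Delta(X)^2\cdot nb^D\to0$. These cubes change the total variation distance between the two hypotheses by $o_p(1)$.

*Cubes with one observation.* For $y\ne0$, uniformly in $\vartheta$ and $U_i$,
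$$\tilde l_i/\delta=\mathsf B_i\psi(y)+o(1),\qquad \tilde a_i/\delta=-\mathsf B_i\partial_ya(0,y)+o(1).$$
Thus (A.5) becomes
$$S_i(\vartheta)=\Delta_i\{\psi(y)+\mathsf B_i^2\zeta(y)+o(1)\}.$$
The limit is odd in $y$, and the mixture density converges uniformly to $f^0$ in $L^1$. By (A.6) and the fifth moment of $e$, first and second moments converge as well.

Put $\mathcal J_i=\int(\psi+\mathsf B_i^2\zeta)^2f^0$, and let $\lambda_i=\int_{-1}^1S_i(\vartheta)d\vartheta$ be the log likelihood ratio. Uniformly in $i$,
$$\operatorname{Var}_{\pm1}\lambda_i=4\Delta_i^2\{\mathcal J_i+o(1)\},\qquad E_{\pm1}|\lambda_i|^{5/2}\le C|\Delta_i|^{5/2},$$
$$E_1\lambda_i-E_{-1}\lambda_i=\int_{-1}^1E_\vartheta\{\lambda_iS_i(\vartheta)\}d\vartheta=4\Delta_i^2\{\mathcal J_i+o(1)\}.$$

Observations that share a cube contribute $O_p(nb^D)$ to $\sum_i\Delta_i^2\mathcal J_i$. By the law of large numbers, the sum over the remaining observations converges in probability to
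$$V=2f_X(0)\int G^2\cdot\{\mathcal J+O(\varepsilon')\}.$$
If $b/h\to0$, this uses averaging of the periodic function $B$. If $b/h\to\infty$, it uses that $B_1=1$ on the support of $\Delta$. For small $\varepsilon'$, Lemma 1 gives $0<V<c_\alpha^2$.

By Lyapunov's theorem, the centered sum of the $\lambda_i$ is asymptotically normal with variance $4V$ under both hypotheses. The two means differ by $4V+o_p(1)$. The Neyman–Pearson lemma then shows, after averaging over the design, that every test has total error at least $2\Phi(-\sqrt V)-o(1)$. This exceeds $\alpha$ for large $n$.

If $\ell_n(\mathcal Q)<2G(0)h^\beta$, then by (A.4) some test $1\{\hat\tau>\tau_0\}$ has total error at most $\alpha$. This is a contradiction. Letting $\varepsilon\downarrow0$ proves (b).

For (a), repeat the argument with $B\equiv0$ and any $\gamma>1/D$. Then $t\equiv0$ and $\mathcal J_i=\int\psi^2f^0$, so (A.1) is not needed. ∎

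**Lemma 3.** *Uniformly over all laws satisfying Assumptions 1–4, the following hold.*

*(a) The errors $\hat\mu_r(u)-\mu(u)$ and $\hat\Lambda_{ij}-\Lambda_{ij}$ have second moments $O(1/r)$, uniformly in $u$ and conditionally on $U_i$.*

*(b) If $d<d^*$, then $\sum_iw_i(k-k_A)(\hat\Lambda_{ij}-\Lambda_{ij})=o_p(h^\beta)$.*

*Proof.* Condition on the cube labels of the auxiliary observations. They are then i.i.d. within cubes and independent across cubes. Drop the index $j$ on $\omega$, $\varphi$ and $\Lambda$.

By Assumption 3, the vector $\theta=(\theta_0,\dots,\theta_q)$ has bounded $C^s$ norm. In rescaled coordinates on a cube, it differs from its Taylor polynomial by $O(b^s)$ in $C^s$. The population projection preserves that polynomial and maps the remainder to a polynomial with coefficients $O(b^s)$.

Write $\mu_W,\varphi_W$ for the fits computed from an array $W$. The formulas of Step 2 are smooth and map $\theta$ to $(\mu,\varphi)$. In rescaled coordinates, therefore,
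$$\|\mu_{\bar W}-\mu\|_{C^s}+\|\varphi_{\bar W}-\varphi\|_{C^s}\le Cb^s. \tag{A.7}$$
The fits are Lipschitz in $W$. Each summand of $\hat\Lambda_i$ is Lipschitz in the fits, with constant $C(1+|Y_i|)$. Part (a) now follows from $E|\hat W_N-\bar W|^2\le C/N$ and $b^{2s}=O(1/r)$.

For (b), put $\mathsf d=\mu(u)-\mu_W(u)$. By symmetry, a control built from $W$ has conditional mean
$$R(u;W)=\varphi(u)\{\sin(\omega\mathsf d)-\omega\mathsf d\}+\omega\{\varphi(u)-\varphi_W(u)\}\mathsf d. \tag{A.8}$$
In particular, $|R(u;W)|\le C(|W-\bar W|^2+b^{2s})$. Define
$$\hat R(u)=\sum_l\kappa_lR(u;\hat W_{lr}),\qquad \bar R(u)=R(u;\bar W).$$

Expand $R(u;\cdot)$ at $\bar W$ to order $2J-1$. The central moments of $\hat W_N$ are polynomials in $1/N$ with no constant term, and the expected remainder is $O(N^{-J})$. The weights $\kappa_l$ cancel the powers $1,\dots,J-1$. Therefore
$$|E\hat R(u)-\bar R(u)|\le Cr^{-J},\qquad E\hat R(u)^2\le Cr^{-2}. \tag{A.9}$$

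Write $w_i=w_i(k-k_A)$ and $\Gamma(x)=\int\bar R(x,z)p(z\mid x)dz$. The sum in (b) equals $\mathrm{I}+\mathrm{II}+\mathrm{III}+\mathrm{IV}$, where
$$\mathrm I=\sum_iw_i\{\hat\Lambda_i-\Lambda_i-\hat R(U_i)\},\qquad \mathrm{II}=\sum_iw_i\{\hat R(U_i)-\bar R(U_i)\},$$
$$\mathrm{III}=\sum_iw_i\{\bar R(U_i)-\Gamma(X_i)\},\qquad \mathrm{IV}=\sum_iw_i\Gamma(X_i).$$

The terms of I are independent and centered given the design and the auxiliary sample. Part (a) and (A.2) give $\mathrm I=O_p(h^\beta r^{-1/2})$.

Given the main design, II is a sum of independent contributions from cubes. By (A.9), its mean is $O_p(1/n)$. Its variance is at most
$$Cr^{-2}\sum_{\text{cubes}}\Big(\sum_{i\in\text{cube}}|w_i|\Big)^2\le Cr^{-2}nb^D\sum_iw_i^2=O_p(r^{-1/2}h^{2\beta}).$$

The terms of III are independent and centered given the $X_i$, so $\mathrm{III}=O_p(b^{2s}h^\beta)$.

It remains to bound IV. If $b/h\to0$, then $|\Gamma|\le Cb^{2s}$ gives $\mathrm{IV}=O_p(b^{2s})$. If $b/h\to\infty$, the weights are supported in the first layer of cubes. Since $C^s$ is an algebra, (A.7), (A.8) and Assumption 4 give
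$$\|\Gamma(\pm b\,\cdot)\|_{C^s(0,1)}\le Cb^{2s}.$$
On the support of the weights, $\Gamma$ is thus within $Cb^{2s}(h/b)^s$ of a polynomial of degree below $s$ on each side. The weights annihilate these polynomials.

In both cases $\mathrm{IV}=O_p\{b^s\min(b,h)^s\}$, which is $o_p(h^\beta)$ by (A.1). ∎

**Lemma 4.** *For every $d$, $\bar\ell\le\chi(\sigma^2)$. If $d<d^*$, then $\bar\ell\le\chi(1/I)$.*

*Proof.* Use (4), with $q=0$ for the first claim. By a diagonal argument, it suffices to bound the two tail probabilities along arbitrary sequences $P_n\in\mathcal P(\eta_n)$ with $\eta_n\to0$.

*Bias.* The weights $w_i(k)$ reproduce the jump of the Taylor polynomials of $m$. The Taylor remainders are $O(h^\beta)$ on their support. Chebyshev's inequality and (A.3) therefore give
$$\Big|\sum_iw_i(k)m(X_i)-\tau\Big|\le\{2M\|\bar k\|_1+o_p(1)\}h^\beta.$$
The function $x\mapsto\int\hat g(z)p(z\mid x)dz$ has no jump, and its $\beta$th weak derivative is $O(\eta_n)$. Its weighted sum is thus $o_p(h^\beta)$.

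*Noise.* By Lemma 3(a), $\hat g$ converges to $g+\tau_0$ in mean square. Center $\mu(U_i)-\hat g(Z_i)$ given $X_i$ and the auxiliary sample. The resulting terms have second moment $o(1)$, so their weighted sum is $o_p(h^\beta)$.

Under the reference density, the functions $\sin(\omega_jy)-\omega_j\varphi_jy$ are analytic and linearly independent. Their covariance matrix is therefore nonsingular. The convergence $\sup_u\int(1+y^2)|f_u-f|\to0$ gives uniform integrability of $\epsilon^2$. With Lemma 3(a), it follows that $\hat c$ converges in probability to the minimizer $c$ in
$$v_q=\min_cE_f(\epsilon-c^T\Lambda)^2,\qquad v_0=\sigma^2.$$

By Lemma 3(b), the remaining part of $\hat\tau-\tau$ is
$$\sum_i\{w_i(k)\epsilon_i-w_i(k-k_A)c^T\Lambda_i\}+o_p(h^\beta).$$
After division by $h^\beta$, Lindeberg's theorem gives a centered normal limit with variance
$$\frac2{f_X(0)}\int E_f\{k(t)\epsilon-(k-k_A)(t)\,c^T\Lambda\}^2dt.$$
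Since $\|k_A\|_2=A^{-1/2}\|k\|_2$, this tends to $2v_q\|k\|_2^2/f_X(0)$ as $A\to\infty$. Optimizing over $k$ yields $\bar\ell\le\chi(v_q)$.

*The limit in $q$.* Suppose $\phi(y)=\sum_{j\le q}b_j\sin(\omega_jy)$ has $E_f\phi'=1$. Then $\epsilon+\sum_jb_j\Lambda_j=\phi(\epsilon)$, so $v_q\le E_f\phi^2$.

By Huber (1981, Section 4.4), $I$ is the supremum of $(E_f\phi')^2/E_f\phi^2$ over compactly supported, continuously differentiable $\phi$ with $E_f\phi^2>0$. By smoothing and the symmetry of $f$, smooth odd $\phi$ suffice. Extend such a $\phi$ with period $2\pi R$, where $R$ is an integer. Its sine series has rational frequencies and converges uniformly together with its derivative. Letting $R\to\infty$ and using dominated convergence gives $\lim_qv_q\le1/I$. ∎

*Proof of Theorem 1.* The upper bound is Lemma 4. For the lower bound, fix $\eta$ and let $f_*$ be the convolution of $f$ with a centered logistic density of small scale. Then $f_*$ is smooth, positive and symmetric, and its score $\psi$ is bounded. For a small enough scale, $\int(1+y^2)|f_*-f|<\eta$ and its variance satisfies $\sigma^2\le\sigma_*^2<L$.

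For even $a\in C_c^\infty$ with $\int af_*=0$, the family $f^t=f_*(1+ta)$ is regular, with $\zeta=-(af_*)'/f_*$. We claim that these $\zeta$ are dense among the odd functions in $L^2(f_*)$ that are orthogonal to $y$.

Suppose an odd $\phi\in L^2(f_*)$ is orthogonal to all of them. Then $\int\phi H'=0$ for every even $H\in C_c^\infty$ with $\int H=0$. The same holds for odd $H$ by parity. The distributional derivative of $\phi$ is therefore constant, so $\phi$ is a multiple of $y$. This proves the claim.

Since $\int y\psi f_*=1$, the function $y/\sigma_*^2-\psi$ is odd and orthogonal to $y$. We may thus choose $a$ so that $\psi+\zeta$ is arbitrarily close to $y/\sigma_*^2$ in $L^2(f_*)$. Lemma 2(b) gives
$$\liminf_nh^{-\beta}\ell_n(\mathcal P(\eta))\ge\chi(\sigma_*^2)\ge\chi(\sigma^2).\qquad∎$$

*Proof of Theorem 2.* The upper bound and the claim about (4) follow from Lemma 4 and its proof. For the lower bound, apply Lemma 2(a) to the constant family $f^t=f_*$. Convolution does not increase Fisher information, so the resulting bound is at least $\chi(1/I)$. ∎

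*Proof of Theorem 3.* For fixed $c$, the family $f^t(y)=e^{-ct}f(ye^{-ct})$ is regular. One may take $\nu=0$ for $t_3$, $\nu=1$ for Laplace, and $\nu=4$ for normal mixtures. It satisfies
$$af=-c\,(yf)',\qquad\zeta=c\,(yf)''/f.$$
Integration by parts gives $\int y(\psi+\zeta)f=1$, so $I_2\ge1/\sigma^2>0$. For small $\eta$, the laws in $\mathcal Q$ have the form (5). Lemma 2 now gives the lower bounds in (a) and (b). The upper bounds of Lemma 4 remain valid on the smaller class.

It remains to compute $I_2$. The products $\sigma^2I$ and $\sigma^2I_2$ do not depend on the scale of $f$.

For $f(y)=e^{-|y|}/2$, we have $\sigma^2=2$, $\psi=\operatorname{sgn}y$ and $(yf)''/f=y-2\operatorname{sgn}y$. Taking $c=1/2$ gives $\psi+\zeta=y/2$. Thus $\sigma^2I=2$ and $\sigma^2I_2=1$.

For $f(y)=(2/\pi)(1+y^2)^{-2}$, we have $\sigma^2=1$. Substituting $y=\tan x$ gives
$$f\,dy=(1+\cos2x)\,dx/\pi,\qquad\psi=2\sin2x,\qquad(yf)''/f=-3\sin4x.$$
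Hence $\int(\psi+\zeta)^2f=2-3c+9c^2/2$, so $I=2$ and $I_2=3/2$.

For a normal mixture, write $\psi(y)=y\,w(y)$, where $w(y)>0$ is the posterior mean of the component precision. Then $-w'(y)/y$ is the posterior variance of the precision, which is positive unless $f$ is normal. Integration by parts and $E_f\psi'=E_f\psi^2$ give
$$\int\psi\,(yf)''=E_f(\epsilon\psi\psi')-E_f\psi^2=E_f\{\epsilon^3w(\epsilon)w'(\epsilon)\}<0$$
in the non-normal case. Thus $c=0$ is not the minimizer, and $I_2<I$. ∎
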